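# A TAUBERIAN THEOREM AND A CHAIN RULE FOR TAILS OF LIGHT SUBEXPONENTIAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that, near the origin, the Laplace transform of a distribution on the nonnegative half-line is obtained from finitely many other transforms by analytic operations, compositions and implicit equations. We show that its tail can be read off this formula by a chain rule, provided that the dominant inputs have Weibull-like or lognormal-like tails and that the formula satisfies a nondegeneracy and a convexity condition. Every Weibull index less than 1 is allowed. If the dominant tails are smooth and a Cramér type condition holds, the rule gives an expansion to any order. The examples include compound sums with a heavy-tailed number of terms, queues, and a recursion on trees.

**Keywords:** Tauberian theorem, asymptotic expansion, Laplace character, compound sum, subexponential distributions.

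## 1. Introduction.

This paper shows how to pass from a formula for a Laplace transform to the asymptotic behavior of the tail, when the distributions entering the formula are light subexponential, like the lognormal or the Weibull with index less than 1. Write $\hat F(z)=\int e^{zx}\,dF(x)$ and $\overline F=1-F$. Barbe, McCormick and Zhang (2006) considered compound sums, for which $\hat G=\phi(\hat F)$, with $\phi$ the generating function of a number of terms having an exponential moment. They proved that $\overline G$ has the expansion $\phi'(L_F(-D))\overline F$, where $L_F$ is the formal Taylor series of $\hat F$ and $D$ is differentiation. This looks like a chain rule. We ask whether it is one: can the tail be found in general by differentiating a formula with respect to the transforms it contains?

The question matters because many queueing, risk and branching models are solved through transforms. For regularly varying tails, the Tauberian theorem of Bingham and Doney (1974) turns such solutions into tail estimates; see, for instance, De Meyer and Teugels (1980). It detects the tail as a singular term in the expansion of the transform at the origin. A light subexponential distribution has all its moments, so no such term is present.

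Two substitutes have been used. Banach algebra methods (Chover, Ney and Wainger, 1973; Grübel, 1987) treat $\phi(\hat F)$ when $\phi$ is analytic on the whole range of $\hat F$. They do not cover a heavy-tailed transform evaluated at a function of other transforms. Such compositions have been studied model by model, at first order. Asmussen, Klüppelberg and Sigman (1999) and Foss and Korshunov (2000) treated processes sampled at a heavy-tailed time. Baltrūnas, Daley and Klüppelberg (2004), Jelenković and Momčilović (2004) and Denisov and Shneer (2013) treated busy periods. Beyond the Weibull index $1/2$, the answer is no longer a rescaled input tail, and it involves the saddle point exponent of Nagaev (1969) and Rozovskii (1993). For compound sums, Denisov, Foss and Korshunov (2010) give conditions under which the tail of the number of terms can be ignored, and Denisov, Korshunov and Wachtel (2013) raise the problem of comparable tails.

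We prove two general theorems, for formulas satisfying a nondegeneracy and a convexity condition. Theorem 2.1 gives the leading terms. Like the theorem of Bingham and Doney, it uses the formula only for small real arguments and needs no probabilistic interpretation of it. Theorem 2.2 gives all orders, for smooth tails and under a condition away from the origin. I know of no earlier result of either kind for light subexponential tails. We do not treat slowly varying hazard rates or critical equations.

Several ideas are borrowed. Linearizing a transform to predict a long tail appears as a heuristic in Abate and Whitt (1997). Borinsky (2018) proves a chain rule for the asymptotics of factorially divergent series. Ercolani, Jansen and Ueltschi (2019) use contour integrals and a bivariate saddle point for sums of lattice variables with analytic weights. Truncating the large jumps, and smoothing with kernels of bounded spectrum, are classical devices.

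All distributions in this paper are supported by $[0,\infty)$.

## 2. Main results.

We first describe the tails under consideration. They are those of Barbe, McCormick and Zhang (2006), except that we require smoothness of every order and drop the condition $\liminf th(t)/\log t>0$.

**Definition.** *A function $H$ is a profile of index $\alpha\in[0,1)$ if it is ultimately infinitely differentiable, $h=H'$ is regularly varying of index $\alpha-1$, and*
$$\lim_{t\to\infty}th(t)=\infty,\qquad h^{(k)}(t)=O\bigl(h(t)/t^k\bigr)\quad\text{for every }k. \tag{2.1}$$
*A distribution $F$ has profile $H$ if $\overline F\sim e^{-H}$. The profile is exact with span $0$ if $\overline F=e^{-H}$ ultimately. It is exact with span $d>0$ if $F$ is concentrated on $d\mathbb N$ and this equality holds ultimately on $d\mathbb N$.*

The lognormal distribution and the Weibull distributions of index less than 1 have exact profiles. Distributions for which no exact profile is assumed are assigned span $0$.

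Next we say what a formula is. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^r$.

**Definition.** *Let $F_1,\dots,F_r$ have moments of all orders. A formula for $G$ with inputs $F_1,\dots,F_r$ consists of functions $\Psi_0,\dots,\Psi_r$, real analytic near $(0,\mathbf 1)$, with $\Psi_j(0,\mathbf 1)=0$ for $j\ge1$, having the following property. For every negative $z$ close to $0$ there is a real vector $w=w(z)$, tending to $\mathbf 1$ as $z\to0$, such that $\Psi_j(z,w)\le0$ for $j\geq 1$ and*
$$w_j=\hat F_j\bigl(\Psi_j(z,w)\bigr),\quad 1\le j\le r,\qquad\qquad \hat G(z)=\Psi_0(z,w). \tag{2.2}$$

Thus each input is evaluated at a point which may depend on the values of all the inputs, including its own. The Jacobian matrix of the system for $w$ is
$$J=\mathrm{Id}-\Bigl(\hat F_j'(\Psi_j)\,\frac{\partial\Psi_j}{\partial w_k}\Bigr)_{1\le j,k\le r}.$$
Suppose that its value $J_0$ at $(0,\mathbf 1)$ is invertible. Write $\mu_{F,i}$ for the $i$-th moment of $F$ and $L_F(z)=\sum_i\mu_{F,i}z^i/i!$, a formal series. The Laplace character $\mathsf L_{F,m}$ of Barbe and McCormick (2004) is $L_F(-D)$ cut at degree $m$.

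Extending each $\hat F_j$ smoothly to the real line and using the implicit function theorem, we see that $w(z)$ has a Taylor series at $0$. This series is the unique formal solution, with constant term $\mathbf 1$, of (2.2) with transforms replaced by the series $L$. Along it, define the formal series
$$\psi_j(z)=\Psi_j(z,w),\qquad \bigl(a_1(z),\dots,a_r(z)\bigr)=\nabla_w\Psi_0\,J^{-1}. \tag{2.3}$$
So $\psi_j$ is the point at which $\hat F_j$ is evaluated, and $a_j$ is the derivative of the formula with respect to $\hat F_j$. Each of their coefficients is computed from finitely many moments.

**Definition.** *A formula is regular if $J_0$ is invertible and if, for each $j\geq1$, the number $c_j=\psi_j'(0)$ is positive and either $\Psi_j=c_jz$ or $\psi_j''(0)>0$. In the first case the input is called linear.*

When $\psi_j$ is a cumulant series, $\psi_j''(0)$ is a variance, so the last condition is natural.

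We assume that the inputs with index in a nonempty set $\mathcal P$ have profiles $H_j$, of indices $\alpha_j$, and we set
$$Q(t)=\min_{j\in\mathcal P}H_j(t/c_j).$$
We say that these inputs *dominate* if every other input satisfies one of the following:

(a) $\liminf_{t\to\infty}-\log\overline F_j(t/c_j)/Q(t)>1$;

(b) $F_j=G$, $c_j<1$, and all the profiles have positive index.

Case (b) allows functional equations for $\hat G$.

Fix a positive integer $m$ and an index $j\in\mathcal P$, which we omit from the notation. Put $[\theta]_d=(e^{d\theta}-1)/d$ and $[\theta]_0=\theta$, where $d$ is the span of the input. Let $\omega$ be the inverse of the series $\psi$ under composition, and let
$$b(\theta)=a\bigl(\omega(\theta)\bigr)\,\omega'(\theta)\,[\theta]_d\,/\,\omega(\theta),$$
so that $b(0)=a(0)$. We cut $\omega$ and $b$ at any degree $M>3m+1/(1-\alpha_j)$ and regard them as polynomials. For large $t$, the equations
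$$\xi=t\omega'(\theta),\qquad\theta=h(\xi)$$
have a unique solution with $t/2\le c\xi\le2t$, since $x\mapsto t\omega'(h(x))$ is a contraction of that range. Set
$$\mathcal E(t)=\exp\bigl(-H(\xi)+\theta\xi-t\omega(\theta)\bigr).$$

Our first result, for which $m=1$ suffices, is the Tauberian theorem.

**Theorem 2.1.** *Let $G$ be given by a regular formula, in which the inputs indexed by $\mathcal P$ have profiles and dominate. Then, as $t\to\infty$,*
$$\overline G(t)=\sum_{j\in\mathcal P}\bigl(a_j(0)+o(1)\bigr)\mathcal E_j(t).$$
*If the profiles are exact, the $j$-th term $o(1)$ is $O(h_j(t))$.*

The rate cannot be improved in general, because $G$ may be a lattice distribution while $(\log\mathcal E)'=-\omega(\theta)$ is of order $h$. Higher orders therefore need information away from the origin. The following condition plays the role of Cramér's.

(C) *For every $\delta_0>0$ there are $\epsilon>0$ and a function $\Theta$, analytic and bounded on the $\epsilon$-neighborhood of the set*
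$$\bigl\{\bigl(iv,(\hat F_j(ic_jv))_{j\ \mathrm{linear}}\bigr):\ v\in\mathbb R,\ |v|\ge\delta_0\bigr\},$$
*whose value at the point with parameter $v$ is $\hat G(iv)$.*

The contribution of an input to order $m$ is
$$T_m(t)=\sum_{0\le k<2m}\frac{(-1)^k}{k!}\,\bigl((D+\theta)^ke^{-H}\bigr)(\xi)\ \frac{\partial^k}{\partial\zeta^k}\Bigl(b(\zeta)e^{\zeta\xi-t\omega(\zeta)}\Bigr)\Big|_{\zeta=\theta}, \tag{2.4}$$
where $\theta$ is held fixed when $D$ acts.

**Theorem 2.2.** *In the setting of Theorem 2.1, assume that the profiles are exact, that those of the linear inputs have span $0$, and that (C) holds. Then, for every positive integer $m$,*
$$\overline G=\sum_{j\in\mathcal P}\bigl(T_{j,m}+O(h_j^m\mathcal E_j)\bigr).$$

**Remark.** For a linear input of span $0$ we have $\mathcal E(t)=\overline F(t/c)$, and
$$T_m=a(-D)\mathcal E+O(h^m\mathcal E), \tag{2.5}$$
with $a$ cut at degree $m-1$. Indeed, $b(\zeta)=a(\zeta/c)$. By Taylor's formula, its monomials of degree less than $m$ give the main term. The others give $O(h^m\mathcal E)$, because $(D+\theta)^ke^{-H}=O(h^ke^{-H})$ at $\xi$ by Lemma 4.2. So linear inputs contribute through Laplace characters, and (2.4) is the extension needed for compositions.

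**Remark.** We always have $\log\mathcal E(t)=-H(t/c)+O(th(t)^2)$. For $H(x)=x^\alpha$, put $x=t/c$ and $s_k=\psi^{(k)}(0)/c^k$. Expanding the saddle point gives
$$\log\mathcal E(t)=-x^\alpha+\frac{\alpha^2s_2}{2}x^{2\alpha-1}+\frac{\alpha^3(s_3-3\alpha s_2^2)}{6}x^{3\alpha-2}+O(x^{4\alpha-3}). \tag{2.6}$$

## 3. Examples.

We apply the theorems to a composition, an implicit equation and a functional equation.

*Example 1.* Let $G$ be the distribution of $X_1+\cdots+X_N$, where the $X_i$ have distribution $F$ and all variables are independent. Let $\phi$ be the generating function of $N$. If $N$ has an exponential moment, then $\hat G=\phi(\hat F)$ is a formula with one linear input and $a=\phi'(L_F)$, and (2.5) is the expansion of Barbe, McCormick and Zhang (2006). When $N$ is itself light subexponential, its distribution becomes a second input.

**Proposition 3.1.** *Assume that $F$ has an exact profile with span $0$, and that the distribution $F_2$ of $N$ has an exact profile with span $1$. Then, for every $m\geq 1$,*
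$$\overline G=\mathrm EN\mathsf L_{F^{\star(N-1)},m-1}\overline F+T_{2,m}+O\bigl(h_1^m\overline F+h_2^m\mathcal E_2\bigr),$$
*where $h_1$ is the hazard rate of $F$, and $T_{2,m}$ is computed with $a_2=1$ and $\psi_2=\log L_F$.*

**Proof.** Take $w_1=\hat F(z)$, $w_2=\hat F_2(\log w_1)$ and $\hat G=w_2$. The matrix $J$ is triangular with unit diagonal, $a_1=\mathrm ENL_F^{N-1}$, and $\psi_2''(0)$ is the variance of $F$. Since $F$ has an absolutely continuous component, $\sup_{|v|\ge\delta_0}|\hat F(iv)|<1$. Hence (C) holds with $\Theta=\phi(w_1)$. Apply Theorem 2.2 and (2.5). ∎

No relation between the two tails is assumed, so the case of comparable tails is included.

*Example 2.* Consider the M/G/1 queue with arrival rate $\lambda$, service distribution $F$ of mean $\mu$, and load $\rho=\lambda\mu<1$. The leading term of the next expansion is known; see Denisov and Shneer (2013).

**Proposition 3.2.** *If $F$ has an exact profile with span $0$, the busy period distribution satisfies $\overline G=T_m+O(h^m\mathcal E)$ for every $m\geq1$, with*
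$$\omega(\theta)=\theta-\lambda\bigl(L_F(\theta)-1\bigr),\qquad b(\theta)=\theta/\omega(\theta).$$

**Proof.** The transform $w=\hat G$ solves $w=\hat F(z+\lambda(w-1))$. This gives $\omega$, and $1/a=J=\omega'(\psi)$ gives $b$. Also $c=1/(1-\rho)$ and $\psi''(0)=\lambda\mu_{F,2}c^3$.

Since $dG(x)\ge e^{-\lambda x}dF(x)$, there is $\kappa>0$ with $|\hat G(iv)|\le1-\kappa$ for $|v|\ge\delta_0$. On the left half-plane, $|\lambda\hat F'|\le\rho$. Hence, for $|z-iv|$ less than a constant independent of $v$, the map $w\mapsto\hat F(z+\lambda(w-1))$ is a contraction of the disc $|w-\hat G(iv)|\le\kappa/2$. Its fixed point is a bounded analytic continuation of $\hat G$, which is (C). ∎

The terms with $k\le3$ in (2.4) give, in general,
$$T_2=\mathcal E\,\bigl(b(\theta)+\tfrac12b(0)\,\omega''(0)\,th'(\xi)+O(h^2)\bigr).$$
Take $\overline F(t)=e^{-t^{1/3}}$ and put $x=(1-\rho)t$ and $\beta=\lambda/(1-\rho)$. With (2.6), we obtain
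$$\overline G(t)=\frac{e^{-x^{1/3}}}{1-\rho}\Bigl(1+\frac{40\beta}{x^{1/3}}+\frac{200\beta+800\beta^2}{x^{2/3}}+\frac{6720\beta+43200\beta^2+32000\beta^3}{3x}+O(x^{-4/3})\Bigr).$$

Now let these customers have priority over a second Poisson stream with the same service distribution, the total load being $\rho'<1$. The stationary low-priority waiting time has transform $(1-\rho')/(1-\rho'\hat F_2(\psi))$, where $\psi$ is as above and $F_2$ has density $\overline F/\mu$ (Abate and Whitt, 1997). The new input has profile $H+\log(\mu h)$, and $a_2(0)=\rho'/(1-\rho')$.

For a nonlinear input, $-\log\mathcal E$ is the minimum, over $x$ near $t/c$, of the convex function $H(x)+\max_\theta(t\omega(\theta)-\theta x)$, with $\theta$ ranging near $0$. Comparing the two minima gives $\mathcal E_2\sim\mathcal E/(\mu h(t/c))$. By Theorem 2.1, the waiting time tail is equivalent to
$$\frac{\rho'}{1-\rho'}\,\frac{\mathcal E(t)}{\mu\,h((1-\rho)t)}.$$

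*Example 3.* Consider the equation in distribution $Y=X+c(Y_1+\cdots+Y_N)$. The variables on the right are independent and the $Y_i$ are copies of $Y$. For regularly varying tails it is studied by Jelenković and Olvera-Cravioto (2010). Assume $0<c<1$ and $c\,\mathrm EN<1$, and let $G$ be the increasing limit of the iterates started from $0$.

**Proposition 3.3.** *If the distributions $F$ of $X$ and $F_2$ of $N$ are as in Proposition 3.1, the conclusion of Theorem 2.2 holds with $\mathcal P=\{1,2\}$ and*
$$\psi_1=z,\quad a_1=L_G/L_F,\qquad\psi_2=\log L_G(cz),\quad a_2=L_F.$$

**Proof.** If the moments of order less than $n$ of the iterates are bounded, their $n$-th moments satisfy $m_{k+1}\le c^n\,\mathrm EN\,m_k+C_n$. By induction, $G$ has all its moments. Take $w_1=\hat F(z)$, $w_2=\hat F_2(\log w_3)$, $w_3=\hat G(cz)$ and $\hat G=w_1w_2$. This formula is regular and its third input satisfies (b). Since $|\hat G|\le|\hat F|$ on the imaginary axis, (C) holds with $\Theta=w_1\phi(w_3)$. ∎

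## 4. Proof.

We truncate the inputs at $t/2$ and linearize the formula in the parts removed. The truncated formula extends analytically a little into the right half-plane, far enough for its own contribution to be negligible. The quadratic remainder corresponds to two large jumps and is negligible too. The linear term is evaluated by a residue.

Below, $t$ is large, and $C$ and $\kappa$ are positive constants, independent of $t$, which may change from line to line. When $h$ and $Q$ have no argument, they are evaluated at $t$. We use the basic properties of regular variation in Bingham, Goldie and Teugels (1989, §1.5). In particular, $th_j/H_j\to\alpha_j$, the function $Q$ is regularly varying of index $\alpha=\min\alpha_j$, and $\log t=o(Q)$.

We begin by removing case (b).

**Lemma 4.1.** *In the setting of Theorem 2.1, an input satisfying (b) satisfies (a).*

**Proof.** Since $Q(t/c_j)\sim c_j^{-\alpha}Q(t)$ and $\alpha>0$, it suffices to prove $\liminf-\log\overline G/Q\ge1$.

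Choose $x_k$ such that $\alpha Q(x_k)\sim k$ and $k/x_k$ is nonincreasing. This is possible because $k/x_k$ is regularly varying of negative index. Fix $\lambda\in(0,1)$, and for small $\epsilon>0$ set
$$\pi_n=\prod_{1\le k\le n}\min(\epsilon,\lambda k/x_k),\qquad W(x)=\sum_{n\ge0}\pi_nx^n/n!.$$
The logarithm of the largest term of $W(x)$ is $\sum_k\log^+(\lambda x/x_k)+O(1)$, which is equivalent to $Q(\lambda x)$ by Karamata's theorem. For any $s>1$, the sum $W(x)$ is at most $s/(s-1)$ times the largest term of $W(sx)$. Hence $\log W(x)\sim Q(\lambda x)$. As $\lambda$ is arbitrary, Markov's inequality reduces the lemma to showing $\int W\,dG<\infty$ for some $\epsilon$.

For a formal series put $\|f\|=\sum\pi_n|f_n|$. The ratios $\pi_n/\pi_{n-1}$ are nonincreasing, so this norm is submultiplicative. For the same reason, $\pi_{n_1+\cdots+n_l}\le\pi_l\prod(\pi_{n_i}/\pi_1)$ for positive $n_i$. Since $\pi_1=\epsilon$,
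$$\|f^l\|\le\pi_l\,(\|f\|/\epsilon)^l\qquad\text{if }f(0)=0. \tag{4.1}$$
Fix $s>1$ such that $s\lambda<1$ and $c=s\max c_j<1$, the maximum being over the inputs satisfying (b). For the other inputs, $\int W(sc_jx)\,dF_j(x)$ is finite. For $l\ge2$, the ratio $\pi_l/\epsilon^2$ is a nondecreasing function of small $\epsilon$. So these other inputs satisfy
$$\sum_{l\ge2}\pi_l(sc_j)^l\mu_{F_j,l}/l!=O(\epsilon^2)\qquad\text{as }\epsilon\to0. \tag{4.2}$$

Let $y=\sum y_nz^n$ be the vector of formal series $(w-\mathbf 1,L_G-1)$. Let $N_j$ be the part of degree at least 2 of the Taylor series of $\Psi_j$ at $(0,\mathbf 1)$. Take the coefficient of $z^n$, for $n\ge2$, in the formal version of (2.2). Since $J_0$ is invertible,
$$|y_n|\le C\sum_{0\le j\le r}\bigl|[z^n]N_j(z,w)\bigr|+C\sum_{1\le j\le r}\ \sum_{2\le l\le n}\frac{\mu_{F_j,l}}{l!}\bigl|[z^n]\psi_j^l\bigr|. \tag{4.3}$$
For an input satisfying (b), the term $l=n$ is at most $c^n|y_n|$. If $n>p$ and $p$ is large, we may drop these terms and double $C$. The right side then involves only $y_1,\dots,y_{n-1}$.

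Put $S_n=\sum_{2\le k\le n}\pi_k|y_k|$, so that $S_p\le C_p\epsilon^2$. Suppose that $n>p$ and $S_{n-1}\le\epsilon^{3/2}$. With $y$ cut at degree $n-1$, we have $\|N_j(z,w)\|=O(\epsilon^2)$ and
$$\|\Psi_j(z,w)\|\le c_j\epsilon+O(\epsilon^{3/2})\le sc_j\epsilon,\qquad j\ge1.$$
Multiply (4.3) at rank $k$ by $\pi_k$ and sum over $p<k\le n$. By (4.1) and (4.2),
$$S_n\le C_p\epsilon^2+C\sum_{2\le l<n}c^l\pi_l|y_l|\le C_p'\epsilon^2+Cc^pS_{n-1},$$
where $C$ does not depend on $p$, $n$ or $\epsilon$. Choose $p$ with $Cc^p\le1/2$, and then $\epsilon$ small. By induction, $S_n\le\epsilon^{3/2}$ for all $n$. Thus $\int W\,dG=\|L_G\|$ is finite. ∎

From now on all inputs outside $\mathcal P$ satisfy (a). Replacing $F_j$ by $F_j(\cdot/c_j)$ and $\Psi_j$ by $\Psi_j/c_j$ changes none of $a_j$, $\mathcal E_j$, $T_{j,m}$ and $Q$. So we assume $c_j=1$. Then $\overline F_j\le Ce^{-Q}$ ultimately, for every $j$.

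The second lemma gives the size of the terms in (2.4). For an input in $\mathcal P$, write $T_m[B]$ for (2.4) with a function $B$ in place of $b$, and set
$$q=\sqrt{h/t},\qquad f(y)=\exp\bigl(H(\xi)+\theta y-H(\xi+y)\bigr).$$
Note that $((D+\theta)^ke^{-H})(\xi)=e^{-H(\xi)}f^{(k)}(0)$.

**Lemma 4.2.** *We have $\xi=t(1+O(h))$ and $\log\mathcal E=-H(t)+O(th^2)\sim-H(t)$. There is $K\ge1$ such that, for every $n\geq0$,*
$$|f^{(n)}(y)|\le C_nq^ne^{Kq^2y^2},\qquad|y|\le t/4. \tag{4.4}$$
*Moreover, $T_1[B]=B(\theta)\mathcal E$ and $|T_m[B]|\le C\mathcal E\max_{k<2m}|B^{(k)}(\theta)|$.*

**Proof.** The first assertions follow from $\omega(\theta)=\theta+O(\theta^2)$. By (2.1), $\log f=O(q^2y^2)$ and $(\log f)'=O(q^2|y|)$. For $k\ge2$ we have $(\log f)^{(k)}=O(ht^{1-k})=O(q^k)$, since $th\ge1$. So $|f^{(n)}|\le C_nq^n(1+q|y|)^nf$, which gives (4.4).

The derivative of $\zeta\xi-t\omega(\zeta)$ vanishes at $\theta$, and its higher derivatives are $O(t)$. Thus the $k$-th term of $T_m[B]$ is at most $C(q\sqrt t)^k\mathcal E\max_{i\le k}|B^{(i)}(\theta)|$. Finally, $q\sqrt t=\sqrt h$ and $f'(0)=0$. ∎

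Call a quantity *negligible* if it is $O(e^{-(1+\eta)Q})$ for some $\eta>0$. It remains so when multiplied by a power of $t$. By Lemma 4.2 it is $O(t^{-p}\max_j\mathcal E_j)$ for every $p$, so the error terms of both theorems absorb it.

Fix $1<\gamma<\gamma'<2^{1-\alpha}$ and set
$$u=\gamma Q/t,\qquad u'=\gamma'Q/t.$$
Let $\nu_j$ be Lebesgue measure if the span $d_j$ is $0$, and $d_j$ times the counting measure on $d_j\mathbb N$ otherwise. Let $\tau_j$ be the first point of its support which is at least $t/2$. Let $F_j^\circ$ be the distribution of $\min(X,\tau_j)$, where $X$ has distribution $F_j$.

The moments of $F_j^\circ$ differ from those of $F_j$ by $O(t^{-p})$ for every $p$. For a large fixed $x_0$, the infimum of $Q(x)/x$ over $[x_0,\tau_j]$ is equivalent to $2^{1-\alpha}Q/t$. Hence $u'x\le(1-\kappa)Q(x)$ on this interval, and an integration by parts gives
$$\int x^ne^{u'x}\,dF_j^\circ(x)\le C_n. \tag{4.5}$$
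So each derivative of $\hat F_j^\circ$ is bounded on $\Re\zeta\le u'$, uniformly in $t$.

For $\Re\zeta\le0$, the part removed is
$$\Delta_j(\zeta)=\hat F_j(\zeta)-\hat F_j^\circ(\zeta)=[\zeta]_{d_j}\int_{[\tau_j,\infty)}e^{\zeta x}\,\overline F_j(x)\,d\nu_j(x). \tag{4.6}$$
With $R=\max_j\int_{x>t/2}x\,dF_j(x)$, we have $|\Delta_j(\zeta)|\le R\min(1,|\zeta|)$ and $|\Delta_j'(\zeta)|\le2R$. Since $R\le e^{-(1+o(1))Q(t/2)}$ and $2^{1-\alpha}>1$, the quantity $R^2$ is negligible.

The next lemma linearizes the formula. Let
$$\Omega=\{s+iv:\ -\delta\le s\le u,\ |v|\le\delta\}.$$

**Lemma 4.3.** *If $\delta$ is small enough, then for large $t$ the system $w_j=\hat F_j^\circ(\Psi_j(z,w))$ has a solution $w^\circ$ which is analytic near $\Omega$, real on the real axis, and equal to $\mathbf 1$ at $0$. Define $\psi_0^\circ,\dots,\psi_r^\circ$ and $a_1^\circ,\dots,a_r^\circ$ from this system as in (2.3). Then the following hold.*

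*(i) Each derivative of these functions is bounded on $\Omega$, uniformly in $t$. Their Taylor coefficients at $0$ differ from those of $\psi_j$ and $a_j$ by $O(t^{-p})$, for every $p$.*

*(ii) For $j\ge1$, we have $|(\psi_j^\circ)'-1|\le1/2$ on $\Omega$. If the input is nonlinear, then $\Re\psi_j^\circ(s+iv)\le\psi_j^\circ(s)-\kappa v^2$ on $\Omega$.*

*(iii) For $z\in\Omega$ with $\Re z\le0$, we have $\Re\psi_j^\circ(z)\le0$ for $j\ge1$, and*
$$\hat G(z)=\psi_0^\circ(z)+\sum_{1\le j\le r}a_j^\circ(z)\,\Delta_j\bigl(\psi_j^\circ(z)\bigr)+O(|z|R^2).$$

**Proof.** Write $\hat F_j^\circ(\zeta)=1+\mu_{F_j,1}\zeta+n_j(\zeta)$. By (4.5), $|n_j'(\zeta)|\le C|\zeta|+o(1)$ on the half-plane $\Re\zeta\le u'$. Let $\Pi$ be the nearest point projection onto this half-plane, and put
$$\Gamma_z(w)=w-J_0^{-1}\Bigl(w_j-1-\mu_{F_j,1}\Psi_j(z,w)-n_j\bigl(\Pi\Psi_j(z,w)\bigr)\Bigr)_{1\le j\le r}.$$
On a small fixed ball about $\mathbf 1$, for small $z$ and large $t$, this map has Lipschitz constant at most $1/2$. Also $\Gamma_z(\mathbf 1)=\mathbf 1+O(|z|)$. So, for $|z|\le2\delta$, it has a unique fixed point $w^\circ(z)$ in the ball. This point is continuous in $z$, real for real $z$, and equal to $\mathbf 1+O(|z|)$.

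Let $U$ be the open subset of $\{|z|<2\delta\}$ on which $\Re\psi_j^\circ<u'$ for all $j\ge1$. It contains $0$. On $U$ the projection has no effect, so $w^\circ$ solves the truncated system. The Jacobian $J^\circ$ of this system satisfies $\|\mathrm{Id}-J_0^{-1}J^\circ\|\le1/2$. Therefore $w^\circ$ is analytic on $U$. Implicit differentiation and (4.5) give (i) with $U$ in place of $\Omega$, with bounds which do not increase when $\delta$ is reduced.

We claim that $\Omega\subset U$. Let $z=s+iv\in\Omega$ be such that the segment $[0,z)$ lies in $U$. For a nonlinear input, Taylor's formula along the segment gives $\psi_j^\circ(z)=c^\circ z+d^\circ z^2+O(|z|^3)$. Here $c^\circ$ and $d^\circ$ are real and tend to $1$ and $\psi_j''(0)/2>0$. For small $\delta$, it follows that
$$\Re\psi_j^\circ(z)\le c^\circ s+Cs^2.$$
This also holds for a linear input. The bound is nonpositive for $s\le0$, and at most $u(1+o(1))<u'$ for $0\le s\le u$. So $z\in U$. Hence no segment from $0$ in $\Omega$ has a first point outside $U$, which proves the claim, (i), and the first assertion of (iii). Reducing $\delta$ makes $(\psi_j^\circ)'$ close to $1$ on $\Omega$ and, for a nonlinear input, $\Re(\psi_j^\circ)''\ge2\kappa$. Taylor's formula at $s$ then gives (ii).

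The same construction, with $F_j$ in place of $F_j^\circ$ and $0$ in place of $u'$, gives a contraction $\Gamma_z^*$ with fixed point $w^*(z)$. On $\Omega_-=\Omega\cap\{\Re z\le0\}$ we have $\Gamma_z^*(w^\circ)-w^\circ=J_0^{-1}(\Delta_j(\psi_j^\circ))_j$. Hence
$$|w^*-w^\circ|\le C|z|R.$$
Let $t\to\infty$. We see that $w^*$ is continuous on $\Omega_-$, analytic inside, and satisfies $\Re\Psi_j(z,w^*)\le0$ for $j\geq1$. So it solves the original system. For small negative $z$, the vector $w(z)$ in (2.2) is a fixed point of $\Gamma^*_z$ and thus equals $w^*(z)$. By the identity theorem, $\hat G=\Psi_0(z,w^*)$ on $\Omega_-$.

Finally, $\Delta_j(\Psi_j(z,w^*))=\Delta_j(\psi_j^\circ)+O(|z|R^2)$. Subtracting the two systems and using Taylor's formula, we get
$$J^\circ(w^*-w^\circ)=\bigl(\Delta_j(\psi_j^\circ)\bigr)_j+O(|z|R^2).$$
Expanding $\Psi_0$ about $w^\circ$ gives (iii). ∎

We fix such a $\delta$, with $\delta d_j\le1/4$ for all $j$, and put $\delta_0=\delta/16$. For $j\in\mathcal P$, let $\varepsilon_j$ be the supremum of $|\overline F_je^{H_j}-1|$ over the points $x\ge t/2$ in the support of $\nu_j$. It tends to $0$, and it vanishes for large $t$ if the profile is exact.

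Call an input *active* at $t$ if $j\in\mathcal P$ and $H_j(t)\le\gamma Q(t)$. If $j\in\mathcal P$ is not active, then $\mathcal E_j$ and $T_{j,m}$ are negligible by Lemma 4.2. For an active input, with $\eta_0=(1-\alpha_j)/4$,
$$\max(h,\theta)\le(\alpha_j+o(1))u\le(1-3\eta_0)u. \tag{4.7}$$
By Lemma 4.3, $\psi^\circ$ is injective on $\Omega$, and $\psi^\circ(z)=z(1+o(1))$ uniformly for $|z|\le u$. By Rouché's theorem its inverse $\omega^\circ$ is defined for $|\zeta|\le(1-\eta_0)u$, and its derivatives are bounded there. Define $b^\circ$ from $a^\circ$ and $\omega^\circ$ as $b$ was defined from $a$ and $\omega$. Taylor's formula at $0$ shows that the $k$-th derivatives of $\omega^\circ-\omega$ and $b^\circ-b$ at $\theta$ are $O(h^{M+1-k})$ for $k\le M$. By the choice of $M$,
$$t\,|(\omega^\circ-\omega)^{(k)}(\theta)|+|(b^\circ-b)^{(k)}(\theta)|=O(h^m),\qquad k<2m. \tag{4.8}$$

The central lemma inverts one term of the linearization.

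**Lemma 4.4.** *Fix an input. Let $I$ be $[-\delta,\delta]$ or, if the input is linear with span $0$, possibly the set $\{|v|\ge\delta_0\}$. Let $A$, depending on $t$, be analytic near $\{s+iv:|s|\le u,\ v\in I\}$. Assume, for every $n\geq0$, that $|A^{(n)}|\le C_n/(1+v^2)$ on this set, and that $A^{(n)}=O(e^{-\kappa t})$ when $v$ is an endpoint of $I$. Put*
$$p(x)=\frac1{2\pi}\int_IA(iv)e^{x\psi^\circ(iv)-ivt}\,dv,\qquad\mathcal I=\int_{[\tau,\infty)}\overline F\,p\,d\nu.$$
*If the input is not active, $\mathcal I$ is negligible. If it is active then, up to a negligible term,*
$$\mathcal I=T_m[B]+O\bigl((h^m+\varepsilon)\mathcal E\bigr).$$
*Here $B=(A/(\psi^\circ)')\circ\omega^\circ$ for the first choice of $I$. For the second choice $B=0$, and $m$ may be any positive integer.*

**Proof.** In this proof $\psi$ stands for $\psi^\circ$. For the second choice of $I$, both $\omega$ and $\omega^\circ$ are the identity, so $M$ imposes no restriction on $m$.

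*Step 1: a crude bound.* Let $|s|\le u$, and assume $x\le2t$ or $s\le0$. Cauchy's theorem gives
$$p(x)=\frac1{2\pi}\int_IA(s+iv)e^{x\psi(s+iv)-(s+iv)t}\,dv+O(e^{-\kappa t}), \tag{4.9}$$
because on the horizontal segments the exponential is at most $e^{CQ}=e^{o(t)}$. Take $s=u$ if $x\le t$ and $s=-u$ otherwise. Since $\Re\psi(s+iv)\le\psi(s)$, we obtain, uniformly for $x\ge t/2$,
$$|p(x)|\le\exp\bigl(-u\min(|x-t|,t)+o(Q)\bigr). \tag{4.10}$$
As $ut=\gamma Q$, the range $x>2t$ contributes a negligible amount to $\mathcal I$. On $[t/2,2t]$, regular variation gives
$$\overline F(x)\le\exp\bigl(-\lambda Q\min(x/t,1)+o(Q)\bigr).$$
This holds with $\lambda=1$ for every input, and with some $\lambda\in(1,\gamma]$ for an input which is not active. In the latter case $\overline F|p|\le e^{-\lambda Q+o(Q)}$, so $\mathcal I$ is negligible.

*Step 2: away from the saddle point.* Assume now that the input is active. Write $y=x-\xi$. Let $f_m$ be the Taylor polynomial of $f$ of degree $2m-1$, and put
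$$\widetilde F(x)=e^{-H(\xi)-\theta y}f_m(y),\qquad\epsilon=\eta_0/(2K).$$
On the range $x\ge\tau$, $|y|>\epsilon t$, the integral of $\overline F|p|$ is negligible by Step 1, since $\gamma>1$. So is that of $|\widetilde Fp|$. Indeed, for $y<-\epsilon t$,
$$|\widetilde Fp|\le\exp\bigl(-Q-(u-\theta)\epsilon t+o(Q)\bigr),$$
and (4.7) applies. For $y>\epsilon t$, we have $|p|\le e^{-\gamma\epsilon Q+o(Q)}$, while $\int_{y>0}|\widetilde F|\,d\nu\le e^{-Q+o(Q)}$ because $\theta\ge1/t$.

*Step 3: near the saddle point.* Let $|y|\le\epsilon t$. In (4.9) take $s=s_0-2Kq^2y$, where $s_0=\omega^\circ(\theta)$. By (4.7) and the choice of $\epsilon$, we have $|s|\le u$. By (4.8),
$$x\psi'(s_0)-t=\psi'(s_0)\bigl(x-t(\omega^\circ)'(\theta)\bigr)=y(1+o(1))+o(1).$$
Since $t|s-s_0|=2Kh|y|=o(|y|)$, the same estimate holds for $x\psi'(s)-t$. Taylor's formula and (4.8) then give
$$x\psi(s)-st\le\theta x-t\omega(\theta)-Kq^2y^2+o(1).$$

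Put $\Phi(v)=\psi(s+iv)-\psi(s)-iv\psi'(s)$. The integral in (4.9) equals
$$e^{x\psi(s)-st}\int_IA(s+iv)e^{x\Phi(v)}\,e^{iv(x\psi'(s)-t)}\,dv.$$
For a linear input, $\Phi=0$, and we set $\ell=1$. For a nonlinear input we set $\ell=\sqrt t$. In that case $\Re\Phi\le-\kappa v^2$, $\Phi'=O(|v|)$, and the higher derivatives of $\Phi$ are bounded. So the $n$-th derivative in $v$ of $Ae^{x\Phi}$ is at most $C_n\ell^n(1+\ell|v|)^ne^{-\kappa\ell^2v^2}$.

In both cases this $n$-th derivative has $L^1$ norm $O(\ell^{n-1})$. If $|y|\le\ell$ we use the bound with $n=0$. If $|y|>\ell$ we integrate by parts $n$ times. This gives, for every $n$,
$$e^{-H(\xi)-\theta y}|p(x)|\le C_n\,\mathcal E\,\ell^{-1}(1+|y|/\ell)^{-n}e^{-Kq^2y^2}. \tag{4.11}$$
The boundary terms and the error in (4.9) contribute $O(e^{-\kappa t})$. They are absorbed because the right side of (4.11) is at least $e^{-CQ}$.

By (4.4), on the support of $\nu$,
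$$|\overline F(x)-\widetilde F(x)|\le Ce^{-H(\xi)-\theta y}\bigl(\varepsilon+(q|y|)^{2m}\bigr)e^{Kq^2y^2}.$$
Combine this with (4.11) for $n=2m+2$ and integrate. Since $q\ell\le\sqrt h$, Steps 2 and 3 show that, up to a negligible term,
$$\mathcal I=\int_{[\tau,\infty)}\widetilde F\,p\,d\nu+O\bigl((h^m+\varepsilon)\mathcal E\bigr).$$

*Step 4: the residue.* Let $\zeta$ be complex with $|\zeta-\theta|\le1/t$. Its real part is positive since $t\theta\to\infty$. By Fubini's theorem,
$$\int_{[\tau,\infty)}e^{-\zeta y}p\,d\nu=-\frac{e^{\zeta\xi}}{2\pi i}\int_{iI}A(z)\,\frac{e^{\tau(\psi(z)-\zeta)-zt}}{[\psi(z)-\zeta]_d}\,dz.$$
Move the contour to $\Re z=u$. For the first choice of $I$ we cross exactly one pole, at $\omega^\circ(\zeta)$, and it contributes $B(\zeta)e^{\zeta\xi-t\omega^\circ(\zeta)}$. For the second choice we cross none.

On the new contour the denominator has modulus at least $1/t$, by (4.7) and Lemma 4.3(ii). The horizontal parts contribute $O(e^{-\kappa t})$. The vertical part contributes at most $\exp(-(u-\theta)t/2+o(Q))$. After multiplication by $e^{-H(\xi)}$ these contributions are negligible. By Cauchy's inequalities, so are their derivatives at $\zeta=\theta$.

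Applying $(-\partial/\partial\zeta)^k$ inserts a factor $y^k$ on the left side. Therefore, up to a negligible term,
$$\int_{[\tau,\infty)}\widetilde F\,p\,d\nu=T_m\bigl[Be^{t(\omega-\omega^\circ)}\bigr].$$
By (4.8) and Lemma 4.2, this is $T_m[B]+O(h^m\mathcal E)$. ∎

The last two lemmas together evaluate smoothed versions of $\overline G$. For a function $\varphi$ integrable on the imaginary axis, set
$$\langle\varphi\rangle=\frac1{2\pi}\int_{\mathbb R}\varphi(iv)\,\frac{\hat G(iv)-1}{iv}\,e^{-ivt}\,dv.$$
If $\varphi$ is the transform of a bounded integrable function $g$, then $\langle\varphi\rangle=\int_{-\infty}^t\overline G(t-y)g(y)\,dy$.

**Lemma 4.5.** *Let $\varphi$, depending on $t$, be analytic near the strip $|\Re z|\le u$. Assume that $\varphi$ and each of its derivatives are bounded on the strip uniformly in $t$, and are $O(e^{-\kappa tv^2})$ at $s+iv$ for $|v|\ge\delta$. Then, up to a negligible term,*
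$$\langle\varphi\rangle=\sum_{j\ \mathrm{active}}\Bigl(T_{j,m}\bigl[b_j\cdot(\varphi\circ\omega_j^\circ)\bigr]+O\bigl((h_j^m+\varepsilon_j)\mathcal E_j\bigr)\Bigr).$$

**Proof.** The range $|v|>\delta$ is negligible. On the remaining range insert Lemma 4.3(iii), whose remainder contributes $O(R^2)$. Since $\psi_0^\circ(0)=1$, the function $(\psi_0^\circ-1)/z$ is analytic and bounded on $\Omega$. Moving the contour to $\Re z=u$ shows that it contributes $O(e^{-\gamma Q})$.

By (4.6), the $j$-th remaining term is the integral $\mathcal I$ of Lemma 4.4, with $A=\varphi\,a_j^\circ\,[\psi_j^\circ]_{d_j}/z$. The derivatives of $A$ are bounded because $\psi_j^\circ(0)=0$ and $\Omega$ is convex. Here $B=b_j^\circ\cdot(\varphi\circ\omega_j^\circ)$. By (4.8) and Lemma 4.2, we may replace $b_j^\circ$ by $b_j$. ∎

It remains to construct kernels to which Lemma 4.5 applies.

**Lemma 4.6.** *There are real kernels $g_0$ and $g_1$, depending on $t$ and bounded by $Ce^{-x^2/2t}$, whose transforms $\chi_0$ and $\chi_1$ satisfy the assumptions of Lemma 4.5, and such that:*

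*(i) $\chi_0-1$ and each of its derivatives are $O(e^{-\kappa t})$ for $|s|\le u$ and $|v|\le\delta_0$;*

*(ii) $\int_{|y|\ge|x|}|g_0(y)|\,dy\le Cg_1(x)$ for all real $x$.*

**Proof.** Fix $\alpha<\beta<\beta'<1$. There is an even real function, equal to $1$ on $[-\delta/8,\delta/8]$ and to $0$ outside $[-\delta/4,\delta/4]$, whose $n$-th derivative is at most $C^{n+1}n!^{1/\beta'}$ (Hörmander, 1990, §1.4). Its inverse Fourier transform $k_0$ is $O(e^{-2|x|^\beta})$.

Let $k_1$ be the convolution of $k_0^2$ with $e^{-|x|^\beta}$. Its Fourier transform vanishes outside $[-\delta/2,\delta/2]$. Since $|x|^\beta$ is subadditive, $k_1(x)e^{|x|^\beta}$ lies between two positive constants. Set $g_n(x)=k_n(x)e^{-x^2/2t}$ for $n=0,1$. Then (ii) holds.

For large $t$ and all $x$ we have $u|x|\le|x|^\beta/2+x^2/2t$, as one sees by treating $|x|\le t$ and $|x|>t$ separately. So the derivatives of $\chi_n$ are bounded on the strip. The remaining estimates follow from
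$$\chi_n(z)=\sqrt{t/2\pi}\int\hat k_n(iv')\,e^{t(z-iv')^2/2}\,dv'.$$
Indeed, the exponential has modulus $e^{t(s^2-(v-v')^2)/2}$ with $s=o(1)$, and the right side equals $1$ when $\hat k_n$ is replaced by $1$. ∎

**Proof of Theorem 2.1.** Apply Lemma 4.5 with $m=1$ to $\chi_0$ and to $z\chi_1$. For active inputs, $b_j(\theta_j)=a_j(0)+O(h_j)$ and $\omega_j^\circ(\theta_j)=O(h_j)$. Hence
$$\langle\chi_0\rangle=\sum_{j\in\mathcal P}\bigl(a_j(0)+O(h_j+\varepsilon_j)\bigr)\mathcal E_j,\qquad\langle z\chi_1\rangle=\sum_{j\in\mathcal P}O(h_j+\varepsilon_j)\mathcal E_j.$$
Up to $O(e^{-\kappa t})$, the first quantity is $\int\bigl(\int_{y>t-x}g_0(y)\,dy\bigr)dG(x)$. Since $G$ is a positive measure, Lemma 4.6(ii) gives
$$|\langle\chi_0\rangle-\chi_0(0)\overline G(t)|\le C\int g_1(t-x)\,dG(x)+O(e^{-\kappa t}).$$
By Fourier inversion, the last integral equals $\langle z\chi_1\rangle+g_1(t)$. As $g_1(t)$ and $\chi_0(0)-1$ are $O(e^{-\kappa t})$, the theorem follows. ∎

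**Proof of Theorem 2.2.** Now every $\varepsilon_j$ vanishes. Put $\sigma=t^{-m-1}$ and
$$\varphi_\pm(z)=\exp(\sigma^2z^2/2\pm t\sigma z).$$
These are the transforms of normal densities whose means lie $t$ standard deviations from $0$. Since $\overline G$ is monotone,
$$\langle\varphi_-\rangle-e^{-t}\le\overline G(t)\le\langle\varphi_+\rangle+e^{-t}.$$
So it suffices to prove the expansion for $\langle\varphi_\pm\rangle$.

Lemma 4.5 applies to $\varphi_\pm\chi_0$. For $|z|\le u$, the function $\varphi_\pm\chi_0-1$ and its derivatives are $O(t^{-m})$. By Lemma 4.2,
$$\langle\varphi_\pm\chi_0\rangle=\sum_{j\in\mathcal P}\bigl(T_{j,m}+O(h_j^m\mathcal E_j)\bigr).$$

It remains to bound $\langle\varphi\rangle$ for $\varphi=\varphi_\pm(1-\chi_0)$. On the strip $|s|\le u$, this function and its derivatives are $O(\sigma^{-2}/(1+v^2))$. For $|v|\le\delta_0$ they are $O(e^{-\kappa t})$, so that range is negligible.

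Let $|v|\ge\delta_0$ and $|s|\le u$. By (4.5) and the bound on $\Delta_j$, the point $(z,(\hat F_j^\circ(z))_{j\ \mathrm{linear}})$ lies within $O(u+R)$ of the set in (C). Let $\Theta^\circ(z)$ and $\Theta_j^\circ(z)$ be the values at this point of $\Theta$ and of its partial derivative with respect to the $j$-th input. These functions are analytic with bounded derivatives. On the imaginary axis,
$$\hat G=\Theta^\circ+\sum_{j\ \mathrm{linear}}\Theta_j^\circ\,\Delta_j+O(R^2).$$

The remainder contributes $O(\sigma^{-2}R^2)$ to $\langle\varphi\rangle$. Moving the contour to $\Re z=u$ shows that $\Theta^\circ-1$ contributes $O(\sigma^{-2}e^{-\gamma Q})$. Both are negligible. By (4.6), the $j$-th term contributes $\sigma^{-2}\mathcal I$, where $\mathcal I$ is as in Lemma 4.4 with the second choice of $I$ and $A=\sigma^2\varphi\,\Theta_j^\circ$. This is negligible if the input is not active. Otherwise it is $O(\sigma^{-2}h_j^n\mathcal E_j)$ for every $n$, up to a negligible term. Since $h_j$ has negative index, $\sigma^{-2}h_j^n=O(h_j^m)$ for $n$ large enough. This completes the proof. ∎
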